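# A short proof of the density criterion for the quasiconvex subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract** Daniilidis, Hadjisavvas and Martínez-Legaz characterized quasiconvexity by the density of the domain of their quasiconvex subdifferential. Their theorem concerns proper lower semicontinuous functions on a Banach space with a suitably smooth renorming. The functions are either radially continuous, or have a convex domain and sublevel sets with nonempty interior above the infimum. We give a simpler proof under the same assumptions. Its main step is that a nonzero normal to the strict sublevel set cannot occur at an interior point of the convex hull of a lower sublevel set. The density criterion then needs no approximate mean value theorem and no earlier characterization of quasiconvexity. The mean value form of the theorem is also proved in full.

**Key words.** Quasiconvex function, subdifferential, normal cone, convex hull

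**AMS subject classification.** 26B25, 49J52, 52A07

**Abbreviated title.** The density criterion for quasiconvexity

## 1 Introduction

Among the subdifferentials designed for quasiconvex functions, those of Greenberg and Pierskalla [10] and of Plastria [12] are large, while that of Martínez-Legaz and Sach [11] is often empty. Daniilidis, Hadjisavvas and Martínez-Legaz [8] proposed an intermediate notion $\partial^q$, obtained by intersecting an abstract subdifferential $\partial$ with a normal cone to a sublevel set. Normal cones were also used to characterize quasiconvexity by Aussel and Daniilidis [4].

The main theorem of [8] consists of its Proposition 11 and Corollary 12. It assumes that $\partial$ is contained in the upper Dini subdifferential and that the space has a $\partial$-smooth renorming. The function $f$ is proper and lower semicontinuous. It is either radially continuous, or has a convex domain and sublevel sets with nonempty interior above its infimum. The theorem says that quasiconvexity of $f$ is then equivalent to the density of the domain of $\partial^q f$ in that of $f$, to the equality $\partial^q f=\partial f$, and to a mean value property of $\partial^q f$.

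The only earlier proof known to us is that of [8]. In one direction it constructs, case by case, a hyperplane separating a sublevel set from a given exterior point. In the other it invokes Aussel's characterization of quasiconvexity [1] and the mean value theorem of Aussel, Corvellec and Lassonde [3].

We replace the construction by one observation. Take the interior of the convex hull of a sublevel set, and remove the sublevel set from it. What remains is open and carries no nonzero normal, so under the density assumption it misses the domain of $f$. Either hypothesis on $f$ then makes it empty, and the sublevel set is convex. The closest antecedent of this argument is the classical theorem that a closed set with nonempty interior is convex if it is supported at every boundary point (see [7] for a discussion and a refinement in $\mathbb R^n$). That normal cones are unchanged by taking convex hulls is standard, and is used for another purpose in [9, Lemma 2.6].

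The other ingredients are known, and we prove them in the form needed. The uses of the Baire and Hahn-Banach theorems are those of [8]. The direct verification that subgradients of a quasiconvex function are normal to its sublevel sets is familiar; see [6, Theorem 2.2] for the Fréchet case. The variational lemma and its application to dense subdifferentiability are due to Borwein and Preiss [5]. For the mean value property, which goes back to Zagrodny [13], we follow the penalization and quasimonotonicity arguments of [2, 3]. No result of these papers is assumed.

Section 2 fixes the setting and shows that $\partial f$ has a dense domain. Section 3 proves the density criterion, compares the proof with the original one, and then treats the mean value property.

## 2 Notation and preliminaries

Let $X\neq\{0\}$ be a real Banach space with dual $X^*$. We write $B_r(x)$ for the closed ball of center $x$ and radius $r$, and $\operatorname{co}A$ for the convex hull of $A$. Throughout, $f:X\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous (lsc). Its sublevel sets $S_a=\{x:f(x)\le a\}$, $a\in\mathbb R$, are therefore closed, and $f$ is *quasiconvex* when they are all convex. We use the cones

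$$N_f(x)=\{x^*\in X^*:\langle x^*,y-x\rangle\le0\text{ whenever }f(y)\le f(x)\},$$

$$N_f^<(x)=\{x^*\in X^*:\langle x^*,y-x\rangle\le0\text{ whenever }f(y)<f(x)\}.$$

A set is *dense in* $\operatorname{dom}f$ if its closure contains $\operatorname{dom}f$.

As in [8], we fix an operator $\partial$ which assigns a set $\partial f(x)\subseteq X^*$ to each lsc function $f$ and each point $x$, subject to the following axioms.

- **(P1)** For convex $f$, $\partial f$ is the Fenchel-Moreau subdifferential.
- **(P2)** $0\in\partial f(x)$ at every local minimizer $x\in\operatorname{dom}f$.
- **(P3)** $\partial(f+g)(x)\subseteq\partial f(x)+\partial g(x)$ if $g$ is convex, continuous and *$\partial$-differentiable* at $x$, meaning that $\partial g(x)$ and $\partial(-g)(x)$ are nonempty.

We keep the two standing assumptions of [8]. First, $\partial$ is contained in the upper Dini subdifferential. That is, $\partial f(x)=\emptyset$ outside $\operatorname{dom}f$, and

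$$\langle x^*,d\rangle\le\limsup_{t\searrow0}\frac{f(x+td)-f(x)}t\qquad\text{for all }x^*\in\partial f(x),\ d\in X.\tag{1}$$

Second, $X$ has an equivalent *$\partial$-smooth* norm, which we use from now on. This means that the convex continuous functions

$$g=\sum_k\mu_k\|\cdot-v_k\|^2,\qquad\mu_k\ge0,\quad\sum_k\mu_k<\infty,\quad(v_k)\text{ convergent},\tag{2}$$

are $\partial$-differentiable everywhere.

**Definition 1** ([8]) *The quasiconvex subdifferential is $\partial^qf(x)=\partial f(x)\cap N_f(x)$ if $x\in\operatorname{dom}f$ and $N_f^<(x)\ne\{0\}$, and $\partial^qf(x)=\emptyset$ otherwise.*

The two alternative hypotheses on $f$ are the following.

- **(H1)** $f$ is radially continuous: its restriction to each segment is a continuous map into $\mathbb R\cup\{+\infty\}$.
- **(H2)** $\operatorname{dom}f$ is convex, and $\operatorname{int}S_a\neq\emptyset$ for every $a>\inf f$.

Either one gives

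$$\operatorname{int}S_a\ne\emptyset\qquad\text{for every }a>\inf f.\tag{3}$$

Indeed, if (H1) holds and $f(x)<a$, then the closed sets $n(S_a-x)$, $n\ge1$, cover $X$, and Baire's theorem applies.

We need only a weak form of the Borwein-Preiss principle [5].

**Lemma 2** *Let $V\subseteq X$ be closed, let $F:V\to\mathbb R\cup\{+\infty\}$ be proper, lsc and bounded below, and let $\varepsilon>0$. There is a convergent sequence $(v_k)$ in $V$ such that $F+\Delta$ attains its minimum on $V$, where $\Delta=\varepsilon\sum_{k\ge1}2^{-k}\|\cdot-v_k\|^2$.*

**Proof** Starting from $F_1=F$, choose $v_k\in V$ with $F_k(v_k)\le\inf_VF_k+8^{-k}$, and put $F_{k+1}=F_k+\varepsilon2^{-k}\|\cdot-v_k\|^2$. Since $F_{k+1}(v_k)=F_k(v_k)$,

$$\varepsilon2^{-k}\|v_{k+1}-v_k\|^2=\big[F_{k+1}(v_{k+1})-F_{k+1}(v_k)\big]+\big[F_k(v_k)-F_k(v_{k+1})\big]\le2\cdot8^{-k}.$$

So $(v_k)$ converges to some $u\in V$. For $j\le k$ we have $F_j(v_k)\le F_k(v_k)\le\inf_V(F+\Delta)+8^{-k}$. Letting $k\to\infty$ and then $j\to\infty$ shows that $u$ minimizes $F+\Delta$. $\square$

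**Lemma 3** *The set $\operatorname{dom}\partial f$ is dense in $\operatorname{dom}f$.*

**Proof** Let $x\in\operatorname{dom}f$, and take any $r>0$ so small that $f\ge f(x)-1$ on $V=B_r(x)$. Apply Lemma 2 with $\varepsilon=1$ to $F=f+K\|\cdot-x\|^2$, where $K>1+r^{-2}$. Comparing the minimizer $u$ with $x$ gives $K\|u-x\|^2\le1+r^2$, so $\|u-x\|<r$. Thus $u$ is a local minimizer of $f+g$ for some $g$ of the form (2). By (P2) and (P3), $0\in\partial f(u)+\partial g(u)$, and so $\partial f(u)\ne\emptyset$. $\square$

## 3 Quasiconvexity and the domain of $\partial^q$

We begin with the main step, in which neither $\partial$ nor the smooth norm plays a role.

**Proposition 4** *Assume (H1) or (H2). If $D=\{x\in X:N_f^<(x)\ne\{0\}\}$ is dense in $\operatorname{dom}f$, then $f$ is quasiconvex.*

**Proof** Fix $a>\inf f$ and let $U=\operatorname{int}(\operatorname{co}S_a)$. This set is convex, and it meets $S_a$ by (3).

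Let $x\in U\setminus S_a$ and $x^*\in N_f^<(x)$. Since $f(x)>a$, the inequality $\langle x^*,\cdot-x\rangle\le0$ holds on $S_a$. It then holds on $\operatorname{co}S_a$, which is a neighborhood of $x$, so $x^*=0$. Hence the open set $U\setminus S_a$ misses $D$, and by density it misses $\operatorname{dom}f$. In other words, $f$ takes no value in $]a,+\infty[$ on $U$.

Nor does $f$ take the value $+\infty$ on $U$. Under (H1), $f(U)$ is an interval containing a value at most $a$. Under (H2), $U\subseteq\operatorname{dom}f$.

Therefore $U\subseteq S_a$. A convex set with nonempty interior lies in the closure of its interior, so

$$\operatorname{co}S_a\subseteq\overline U\subseteq S_a.$$

Thus $S_a$ is convex for every $a>\inf f$. Any other sublevel set is empty or is the intersection of these. $\square$

**Proposition 5** *Assume (H1) or (H2). If $f$ is quasiconvex, then $\partial^qf=\partial f$.*

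**Proof** Both sets are empty outside $\operatorname{dom}f$, so let $x\in\operatorname{dom}f$. If $f(y)\le f(x)$, then $f\le f(x)$ on $[x,y]$, and (1) gives $\langle x^*,y-x\rangle\le0$ for all $x^*\in\partial f(x)$. Hence $\partial f(x)\subseteq N_f(x)$.

The convex set $\{y:f(y)<f(x)\}$ does not contain $x$. If it is empty, then $N_f^<(x)=X^*$. Otherwise it has an interior point by (3), and the Hahn-Banach theorem separates it from $x$ by a nonzero functional. In both cases $N_f^<(x)\ne\{0\}$. $\square$

**Theorem 6** *In the setting of Section 2, let $f$ satisfy (H1) or (H2). The following are equivalent:*

*(i) $f$ is quasiconvex;*

*(ii) $\partial^qf=\partial f$;*

*(iii) $\operatorname{dom}\partial^qf$ is dense in $\operatorname{dom}f$;*

*(iv) $\{x\in X:N_f^<(x)\ne\{0\}\}$ is dense in $\operatorname{dom}f$.*

**Proof** Proposition 5 gives (i)⇒(ii), Lemma 3 gives (ii)⇒(iii), Definition 1 gives (iii)⇒(iv), and Proposition 4 gives (iv)⇒(i). $\square$

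### 3.1 Comparison with the original proof

To prove (iv)⇒(i), the argument in [8] joins an exterior point of $S_a$ to an interior point and finds on that segment a point with finite value above $a$. It moves this point into $D$, moves the interior point to restore collinearity, and checks that the resulting normal separates strictly. Under (H2), points outside the closure of the domain need a further separation argument. Proposition 4 makes none of these choices and uses no separation theorem. The distinction between (H1) and (H2) serves there only to exclude the value $+\infty$.

In the opposite direction, inequality (1) takes the place of the characterization from [1], and Lemma 3 takes the place of the mean value theorem from [3]. The variational principle is not an added cost, since that mean value theorem itself rests on it.

Theorem 6 contains Proposition 11 of [8] and all of its Corollary 12 except the mean value condition, which we now add.

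### 3.2 The mean value property of $\partial^q$

**Definition 7** *An operator $T:X\rightrightarrows X^*$ has the mean value property for $f$ if, whenever $f(x)<f(y)$, there are $z\in[x,y[$, points $x_n\to z$ in $\operatorname{dom}f$ and $x_n^*\in T(x_n)$ such that, for each $t>0$,*

$$\langle x_n^*,z+t(y-x)-x_n\rangle>0\qquad\text{for all large }n.\tag{4}$$

**Remark 8** The quantifier on $n$ is left implicit in [8, Theorem 4]. The threshold must be allowed to depend on $t$, even for $T=\partial f$ with $f$ convex. Take the indicator function of the closed Euclidean unit disc, $x=(0,1)$ and $y=(1,1)$. Then necessarily $z=x$. If (4) held for one $n$ and all $t>0$, then $x_n^*$ would be a nonzero normal to the disc at $x_n$ with $\langle x_n^*,x-x_n\rangle\ge0$. This forces $x_n=x$, and then the left side of (4) vanishes.

The next lemma is the mean value theorem of [3] in the form used in [8].

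**Lemma 9** *The operator $\partial f$ has the mean value property for $f$.*

**Proof** Let $g$ be of the form (2), $p\in\partial g(u)$ and $p'\in\partial(-g)(u)$. By (1), the directional derivative of the convex function $g$ at $u$ lies between the linear forms $p$ and $-p'$, which must therefore coincide. So $g$ is Gâteaux differentiable and $\partial g(u)=\{g'(u)\}$.

Let $f(x)<f(y)$, put $d=y-x$, and choose $\lambda>0$ with $f(x)+\lambda<f(y)$. By compactness and lower semicontinuity, $f$ is bounded below on the closed set $V=[x,y]+B_r(0)$ for some $r>0$. Let $R$ be the diameter of $V$. Apply Lemma 2 on $V$, with $\varepsilon=1/n$, to the lsc function

$$u\mapsto f(u)+\min_{0\le s\le1}\big(n\|x+sd-u\|^2-\lambda s\big).$$

This gives a perturbation $\Delta_n$ and a minimizer $x_n$. Let $s_n$ attain the inner minimum at $u=x_n$, and put $h_n=x+s_nd-x_n$. Comparison with $u=x$, $s=0$ yields

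$$f(x_n)+n\|h_n\|^2\le f(x)+\lambda+R^2/n.$$

Hence $h_n\to0$. Along a subsequence, $s_n\to\bar s$ and $x_n\to z=x+\bar sd$. Then $f(z)\le f(x)+\lambda<f(y)$, so $\bar s<1$. For large $n$ we thus have $s_n<1$ and $x_n\in\operatorname{int}V$.

Let $p_n$ be the derivative of $n\|\cdot\|^2$ at $h_n$, so that $\langle p_n,h_n\rangle=2n\|h_n\|^2\ge0$. Minimality at $s_n<1$ gives $\langle p_n,d\rangle\ge\lambda$. Moreover, $x_n$ is a local minimizer of $f+n\|x+s_nd-\cdot\|^2+\Delta_n$, so (P2) and (P3) give

$$x_n^*:=p_n-\Delta_n'(x_n)\in\partial f(x_n),\qquad\text{where }\|\Delta_n'(x_n)\|\le2R/n.$$

For fixed $t>0$, the vectors $z+td-x_n=h_n+(t+\bar s-s_n)d$ are bounded, and $t+\bar s-s_n\to t$. Therefore

$$\liminf_n\,\langle x_n^*,z+td-x_n\rangle\ge\lambda t>0.\qquad\square$$

**Corollary 10** *Under the assumptions of Theorem 6, conditions (i)–(iv) are also equivalent to:*

*(v) $\partial^qf$ has the mean value property for $f$.*

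**Proof** Lemma 9 gives (ii)⇒(v). In [8], the conclusion of the mean value theorem also lists density of the domain, and with that clause the converse is already in Theorem 6. The argument of [2, 3] gives the converse without that clause, as follows.

Assume (v), and suppose that $f(m)>\max\{f(x),f(y)\}$ for some $m\in\,]x,y[$. Applying (v) to the pair $(x,m)$ gives $x_n\to z\in[x,m[$ and $x_n^*\in N_f(x_n)$ with $\langle x_n^*,y-x_n\rangle>0$ for large $n$. Write $m=(1-\theta)z+\theta y$ with $0<\theta<1$. By lower semicontinuity, we can fix such an $n$ for which $m'=(1-\theta)x_n+\theta y$ satisfies $f(m')>f(y)$.

Applying (v) to $(y,m')$ gives $y_k\to z'\in[y,m'[$ and $y_k^*\in N_f(y_k)$ with $\langle y_k^*,x_n-y_k\rangle>0$ for large $k$. Since $z'\in\,]x_n,y]$, we also have $\langle x_n^*,y_k-x_n\rangle>0$ for large $k$. By the definition of $N_f$, these inequalities imply $f(x_n)>f(y_k)>f(x_n)$, a contradiction. So (i) holds. $\square$
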